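# Regret Matching and Other Monotone Updates for Extensive Form Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiplicative weights can be run on the exponentially large normal form of an extensive form game (EFG) in time linear in the game tree. Existing implementations depend on the exponential of a sum being a product, which excludes regret matching and many other regret minimizers. We remove this restriction. For a player with perfect recall, $N$ sequences and $S$ pure strategies, we implement every rule that weights a pure strategy by a nonnegative nondecreasing function of its cumulative utility or regret. The behavior strategy at all information sets is computed to relative error $\varepsilon$ in time $\tilde O(N\log S/\varepsilon^2)$. A pure strategy is sampled to total variation error $\varepsilon$ in time $\tilde O(N\log S\log(1/\varepsilon))$, and exactly in time $\tilde O(N\log^2 S)$. For log-convex weight functions and integer utilities, exact sampling takes nearly linear time. We also give two limits for regret matching, both of which hold with perfect information. Its exact behavior strategy is #P-hard to compute, and any polynomial saving over $N\log S$ yields a subquadratic algorithm for $(\min,+)$-convolution.

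## KEYWORDS

Extensive form games; Regret matching; Multiplicative weights update; Approximate counting; Online learning

## 1 INTRODUCTION

An extensive form game (EFG) describes a sequential interaction by a tree. Listing each player's pure strategies turns it into a normal form game (NFG), where many learning rules are available. The list is exponentially long, so EFG algorithms such as Counterfactual Regret Minimization (CFR) [29] run a separate learner at each decision point instead. This changes the dynamics, and theorems about the normal form rule no longer apply directly.

For one rule the exponential size is harmless. Chhablani, Sullins and Kash [11, Theorem 1] show that, with perfect information, their algorithm EINR computes the behavior strategy of normal form Hedge by a linear time recursion. Farina et al. [15] obtain linear time for Hedge and optimistic Hedge in all games with perfect recall. Both results use the identity $e^{x+y}=e^xe^y$ to split the weight of a strategy across subtrees. Regret matching [19] weights a strategy by the positive part of its regret, and this weight does not split.

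We show that *monotonicity of the weight function is enough for an efficient implementation*. In place of the single number that EINR passes up the tree, we pass a short random list of partial strategies. Let $N$ be the number of sequences of the player. Our bounds involve a parameter $H\le N$, defined in Section 2.2, which is at most the logarithm of the number of pure strategies.

Our contributions are the following.

1. For every monotone rule, we compute the whole behavior strategy to relative error $\varepsilon$ in time $\tilde O(NH/\varepsilon^2)$. We sample from the rule with error $\varepsilon\ge 0$ in expected time $\tilde O(NH\min\{H,\log(1/\varepsilon)\})$ (Theorem 1). The sampler extends to regret matching$^+$ (Corollary 1).
2. For every log-convex monotone rule with integer scores, we sample exactly in nearly linear time. The cost of Hedge is thus matched, up to logarithms, on a much larger class (Theorem 2).
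3. For regret matching, we prove that the exact behavior strategy is #P-hard to compute. We also reduce $(\min,+)$-convolution to approximating it, by a reduction that matches the bound $NH$ (Theorem 3).

These results concern implementation. We prove no new regret bounds and report no experiments.

### 1.1 Related Work

The closest works are [11] and [15]. The latter builds on the path kernels of Takimoto and Warmuth [26]. The kernel approach has since been extended to $\Phi$-Hedge [4], adaptive learning rates [25] and bandit feedback [21], and Liu et al. [22] note that it applies to their constant-regret dynamics. Beaglehole et al. [6] implement Hedge in other structured games by approximate sampling. In all of these works the weights are exponential. Rules with other weights include polynomial weights [8], NormalHedge [9], regret matching$^+$ [27] and multiplicatively optimistic regret matching (MORM) [24]. We know of no earlier efficient implementation of them on the normal form of an EFG.

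Our techniques come from approximate counting. Sparsifying the distribution of a sum on a geometric scale underlies the deterministic schemes for counting knapsack solutions [17, 18] and their extension to database joins [1]. These schemes could be adapted to approximate our sums in polynomial time. Their errors add up linearly, however, which in our construction would cost another factor of $H$. Unbiased rounding, whose errors add in squares, is used for knapsack by Dyer [13] and Feng and Jin [16], and in quantile summaries [3]. We combine unbiased sparsification with formula balancing [2, 7] and reverse differentiation [5]. The bound $NH$ comes from a moment inequality that charges errors only along a single strategy (Lemma 3).

Knapsack counting, which corresponds to a tree with one layer of decisions, now has an almost linear time approximation scheme [10]. Theorem 3 gives an obstacle to extending this to deeper trees. It uses a problem of Cygan et al. [12] and the familiar idea that exponentially separated counts can encode a maximum (see [16]). The approximation of log-convex functions by positive sums of exponentials, used in Theorem 2, goes back to Erdős and Kővári [14].

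## 2 BACKGROUND

### 2.1 Extensive Form Games

Fix one player with perfect recall. The opponents and chance moves are arbitrary. A *sequence* is either the empty sequence $s_0$ or a pair $Ia$, where $I$ is an information set of the player and $a\in A(I)$ is an action. Let $\Sigma$ be the set of sequences and $N=|\Sigma|$. Let $\mathcal C(s)$ be the set of information sets at which the player's most recent sequence is $s$.

**Definition 1.** *A plan is a set $r\subseteq\Sigma$ with $s_0\in r$ such that, for each $I\in\mathcal C(s)$, the set $r$ contains exactly one sequence $Ia$ if $s\in r$ and none otherwise. The set of plans is $R$, and we assume $|R|\ge2$.*

Against fixed opponents, the utility of a plan is a sum of counterfactual utilities of terminal histories ([28]; [11, Lemma 2]). Group the terminals by the player's last sequence and sum over rounds. The cumulative utility then has the form

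$$L(r)=\sum_{s\in r}\Lambda(s).\tag{1}$$

The vector $\Lambda$ is maintained by one pass over the game tree per round. Subtracting the player's own cumulative payoff from $\Lambda(s_0)$ turns utilities into regrets. Discounting and additive predictions also preserve (1). We therefore take an arbitrary $\Lambda\in\mathbb R^\Sigma$ as input and call $L(r)$ the *score* of $r$.

### 2.2 Normal Form Games

The *reduced* normal form, used in [15], has one pure strategy per plan. The *full* normal form, used in [11], also specifies actions at information sets that the plan avoids. We treat both by giving each plan a weight

$$\mu(r)=\prod_{s\in r}\beta(s).$$

In the reduced form, $\beta\equiv1$. In the full form, $\beta(s_0)=1$ and $\beta(Ia)=1/|A(I)|$, so that $\mu(r)$ is the fraction of pure strategies that reduce to $r$. Put

$$H=\log_2\frac{\sum_{r}\mu(r)}{\min_r\mu(r)}.$$

If the chosen normal form has $S$ pure strategies, then $1\le H\le\log_2S\le N$.

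### 2.3 Monotone Updates

**Definition 2.** *A link is a nonnegative nondecreasing function $f$. For a sequence $s$, let*

$$Z(s)=\sum_{r\ni s}\mu(r)f(L(r)),$$

*and let $Z=Z(s_0)$. When $Z>0$, the monotone update with link $f$ and its behavior strategy are*

$$p(r)=\frac{\mu(r)f(L(r))}{Z},\qquad \sigma(a\mid I)=\frac{Z(Ia)}{\sum_{b\in A(I)}Z(Ib)}.\tag{2}$$

*The behavior strategy is defined wherever its denominator is positive.*

Only the values of $f$ between the smallest and largest plan scores matter, and we extend $f$ by constants outside this range. Hedge has $f(x)=e^{\eta x}$. With regrets as scores, regret matching has $f(x)=x_+=\max\{x,0\}$, polynomial weights have $f(x)=x_+^\alpha$, and NormalHedge with scale $c$ has $f(x)=x_+e^{x_+^2/2c}$. Follow-the-regularized-leader (FTRL) with a separable, strictly convex regularizer has $f(x)=\psi(x-\theta)$, where $\psi$ is nondecreasing and $\theta$ is a normalizing shift.

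As in [11, 15], running times count arithmetic operations, including exponentials and logarithms. Evaluating $f$ or drawing a uniform random number costs one operation. Appendix A.7 discusses finite precision. We write $\tilde O(X)$ for $X\operatorname{polylog}X$.

## 3 EXTENSIVE FORM IMPLEMENTATION OF MONOTONE UPDATES

Introduce a variable $x_s$ for each sequence, and identify a set of sequences with the product of its variables. The formulas for $L$ and $\mu$ apply to any such monomial. By perfect recall, the polynomial $P=\sum_{r\in R}\prod_{s\in r}x_s$ equals $P_{s_0}$, where

$$P_s=x_s\prod_{I\in\mathcal C(s)}\ \sum_{a\in A(I)}P_{Ia}.\tag{3}$$

Substituting $x_s=\beta(s)e^{\eta\Lambda(s)}$ gives the Hedge recursions of [11, 15]. We will evaluate $P$ on lists instead. To limit the accumulation of errors, we first make the computation shallow.

**Definition 3.** *A circuit is an acyclic network of input gates (a variable or the constant $1$), sum gates with one or two inputs, and product gates with two inputs. The subcircuit of a gate consists of that gate and all gates on which it depends. A circuit is disjoint if the two inputs of each product gate have disjoint subcircuits. A parse tree of a gate is formed by starting there and repeatedly following one input of each sum and both inputs of each product.*

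In our circuits, every gate feeds an output that is multilinear with coefficients in $\{0,1\}$. The polynomial $G_v$ of each gate $v$ therefore has the same property, and its monomials correspond one-to-one to its parse trees. Define

$$h(v)=\log_2\frac{\sum_{m\in G_v}\mu(m)}{\min_{m\in G_v}\mu(m)}.$$

Either $G_v$ has one monomial and $h(v)=0$, or $h(v)\ge1$. At a product gate, $h$ is the sum of the values at the inputs. At a sum gate, it is at least their maximum. If every path has at most $D$ gates, induction on the depth gives

$$\sum_{u\in T}h(u)\le D\,h(v)\quad\text{for every parse tree $T$ of $v$.}\tag{4}$$

**Lemma 1.** *In time $\tilde O(N)$ one can build a disjoint circuit for $P$ with $O(N)$ gates, fan-out at most two, one input gate per variable, and at most $D=O(\log N)$ gates on each path, such that $\sum_vh(v)=O(N\log^2N)$.*

The proof, by tree contraction, is in the appendix. We call this the *base circuit*.

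A *list* $Q$ assigns positive weights $Q(m)$ to finitely many monomials. For a function $g$, write $Q[g]=\sum_mQ(m)g(L(m))$.

**Definition 4.** *To compress $Q$ with accuracy $\delta\in(0,1/2]$, sort its entries by nonincreasing score and cut them into consecutive blocks. Each block starts with the next unused entry. It takes further entries as long as its weight stays at most $\delta$ times the total weight of the earlier blocks. From each block, keep one entry, chosen with probability proportional to its weight, and give it the weight of the whole block.*

**Lemma 2.** *The compressed list $\hat Q$ satisfies $\mathbb E\hat Q=Q$. For every outcome and every link $g$,*

$$|\hat Q[g]-Q[g]|\le\delta\,Q[g].$$

*The total weight is unchanged and the minimum weight does not decrease. If the ratio of total to minimum weight in $Q$ is at most $2^h$, then $\hat Q$ has $O(1+h/\delta)$ entries.*

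Proof. The claims about the mean, the total and the minimum follow directly from the definition.

On a finite set of scores, a link is a nonnegative combination of functions $\mathbf 1[x\ge t]$, so it suffices to prove the error bound for these. Each of them selects a prefix of the sorted list, and a prefix cuts at most one block. A cut block has at least two entries. Its weight is therefore at most $\delta$ times the weight of the earlier blocks, all of which lie in the prefix. No other block contributes error.

After the first block, any two consecutive blocks multiply the accumulated weight by more than $1+\delta$. This gives the size bound. □

Our algorithm, *sketched EINR*, processes a circuit in topological order. An input $x_s$ holds the monomial $x_s$ with weight $\beta(s)$, and a constant input holds the monomial $1$ with weight one. A sum gate concatenates its input lists. A product gate forms all pairs, multiplying weights and adding scores. Each gate $v$ then compresses its list with accuracy $\delta_v$, using fresh randomness, to obtain $\hat Q_v$. We allow $\delta_v=0$ when $h(v)=0$, since there is nothing to compress. An entry stores its weight, its score and pointers to the entries it came from, so its monomial can be recovered in time $O(N)$.

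**Lemma 3.** *Run sketched EINR on a disjoint circuit, and let $o$ be a gate. Then $\mathbb E\hat Q_o(m)=\mu(m)$ for each $m\in G_o$. Let $f$ be a link with $Y=\sum_{m\in G_o}\mu(m)f(L(m))>0$, and put $\hat Y=\hat Q_o[f]$.*

*(a) If $\sum_{v\in T}\delta_v^2\le1/\kappa$ for every parse tree $T$ of $o$, then for every real $q$ with $|q|\ge1$,*

$$\mathbb E\big[(\hat Y/Y)^q\big]\le e^{2q^2/\kappa}.\tag{5}$$

*(b) If $\sum_{v\in T}\delta_v\le1/4$ for every parse tree $T$ of $o$, then $Y/2\le\hat Y\le2Y$ for every outcome.*

The proof is in the appendix. Part (a) saves in two ways: the accuracies enter through their squares, and they are summed over one parse tree rather than over the whole circuit. This leads to the main theorem.

**Theorem 1.** *Consider a player with perfect recall, either normal form, and any $\Lambda\in\mathbb R^\Sigma$.*

*(a) For $\varepsilon,\gamma\in(0,1)$, one can compute lists $(\hat Q_s)_{s\in\Sigma}$ in time $\tilde O(NH\varepsilon^{-2}\log(2/\gamma))$ such that, with probability at least $1-\gamma$,*

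$$e^{-\varepsilon}Z(s)\le\hat Q_s[f]\le e^{\varepsilon}Z(s)\quad\text{for all sequences $s$ and all links $f$ simultaneously.}$$

*In particular, $\hat Q_{Ia}[f]/\sum_b\hat Q_{Ib}[f]$ is within a factor $e^{2\varepsilon}$ of $\sigma(a\mid I)$ wherever the latter is defined.*

*(b) For every link with $Z>0$ and every $\varepsilon\in[0,1)$, one can draw a plan whose law is within total variation distance $\varepsilon$ of $p$ in expected time*

$$\tilde O\big(NH\min\{H,\log(3/\varepsilon)\}\big).$$

*For $\varepsilon=0$, this is an exact sample in expected time $\tilde O(NH^2)$.*

We outline the argument here and give the details in the appendix. On the base circuit, take

$$\delta_v^2=\frac{h(v)}{2\kappa HD}.\tag{6}$$

By (4), Lemma 3(a) applies. The list at $v$ has about $\sqrt{\kappa HD\,h(v)}$ entries, so a product gate costs about $\kappa HD\,h(v)$. By Lemma 1, these costs sum to $\tilde O(\kappa NH)$. A second pass, from the output back to the inputs, produces the lists for all sequences at the same cost. For part (b), we accept a run with probability proportional to its estimate of $Z$ and then draw a plan from its final list. Since the list is unbiased, error arises only when an estimate of $Z$ is off by more than a factor of two.

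Part (b) simulates entire learning processes. Suppose $n$ players each draw a plan in every round and update their regrets from the realized plans, as in [19]. With exact samples, the process has the same law as in the NFG. With error $\varepsilon/(nT)$ per draw, a coupling shows that the first $T$ rounds are within total variation distance $\varepsilon$ of that law.

Part (a) also handles normalizing parameters, because its lists do not depend on $f$. For FTRL, the shift $\theta$ is defined by $Z=1$, and one can search for it on the single list $\hat Q_{s_0}$. Suppose $\hat\theta$ makes the estimated total lie within a factor $e^\varepsilon$ of one, as the true shift does. Then its true total is within a factor $e^{2\varepsilon}$ of one. The weight vectors for $\theta$ and $\hat\theta$ are ordered coordinatewise, so their $\ell_1$ distance is the difference of their totals, which is $O(\varepsilon)$.

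Finally, the sampler extends to some rules that depend on more than one score.

**Corollary 1.** *Let $L_1,\dots,L_k$ be scores of the form (1), let $f_1,\dots,f_k$ be links, and let $c:R\to[1/2,1]$ be computable in time $O(N)$. Suppose the weights*

$$w(r)=\mu(r)\,c(r)\max_{j\le k}f_j(L_j(r))$$

*are not all zero. Then the distribution proportional to $w$ can be sampled with total variation error $\varepsilon\in[0,1)$ in expected time $\tilde O(kNH\min\{H,\log(5k/\varepsilon)\}+k^2N)$.*

The proof, in the appendix, uses the union sampling method of Karp, Luby and Madras [20]. To apply it to regret matching$^+$, let $\rho^t$ be the regret in round $t$. The recursion $q^t=(q^{t-1}+\rho^t)_+$ with $q^0=0$ unrolls to

$$q^t(r)=\max_{1\le j\le t}\big(\rho^j(r)+\dots+\rho^t(r)\big)_+,$$

so the corollary applies with $k=t$. A MORM update is a link times a correction in $[7/8,9/8]$ that is linear in the plan [24]. Given its score vectors, it is covered with $k=1$ after rescaling.

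## 4 COMPARISON TO CFR AND HEDGE

### 4.1 A one-player example

CFR also uses regret matching, but it does not implement (2). Consider an example from [11]. Going left pays $1$, and going right leads to a second choice between $-40$ and $2$. Uniform play earns $-9$.

After this round, the regrets of CFR at the root are $10$ for left and $-10$ for right, so it next goes right with probability zero. The three plans have regrets $10,-31,11$ and full normal form weights $1/2,1/4,1/4$. Normal form regret matching therefore goes right with probability $11/31$. A bad continuation does not count against the good one, which is the effect that [11] observed for Hedge.

### 4.2 Log-convex links

Theorem 1 costs a factor of about $H$ more than Hedge. This factor disappears when $\ln f$ is convex. Besides Hedge, this class contains the links $(\theta-x)^{-\alpha}$ with $\alpha>0$ and $\theta$ above all scores. These arise from the log-barrier and from Tsallis entropies of index below one.

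Assume that $\Lambda$ is integral and $\sum_s|\Lambda(s)|\le B$, with $B\ge2$. Fixed-point scores are covered by rescaling. Let $x_{\min}$ and $x_{\max}$ be the extreme plan scores, which backward induction finds in time $O(N)$. Let $X$ be the set of integers in $[x_{\min},x_{\max}]$. We first dominate the update by a mixture of Hedge updates.

**Lemma 4.** *Let $f$ be a link that is positive and log-convex on $X$. In time $H\operatorname{polylog}(NB)$ one can find $F(x)=\sum_jc_je^{\lambda_jx}$ with $O(H)$ terms, $c_j>0$ and $\lambda_j\ge0$, such that $f\le F$ on $X$ and $\sum_r\mu(r)F(L(r))\le20Z$.*

Running (3) once per term would still take time $NH$. The next lemma handles all learning rates together.

**Lemma 5.** *Let $\Phi(\lambda)=\sum_r\mu(r)e^{\lambda(L(r)-x_{\max})}$. After deterministic preprocessing in time $N\operatorname{polylog}(NB)$, one can compute, for any $\lambda\ge0$, a value $\tilde\Phi(\lambda)\in[\Phi(\lambda)/6,\,6\Phi(\lambda)]$ in time $\operatorname{polylog}(NB)$.*

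Both lemmas are proved in the appendix.

**Theorem 2.** *For integer scores as above and a link that is positive and log-convex on $X$, an exact sample from $p$ can be drawn in expected time $N\operatorname{polylog}(NB)$.*

Proof. Put $\omega_j=c_je^{\lambda_jx_{\max}}\tilde\Phi(\lambda_j)$ and $\Omega=\sum_j\omega_j$. Lemmas 4 and 5 give $\Omega\le120Z$.

Choose $j$ with probability $\omega_j/\Omega$. Using (3), compute $\Phi(\lambda_j)$ and draw a plan $r$ from Hedge with rate $\lambda_j$, in time $O(N)$. Accept $r$ with probability

$$\frac{\Phi(\lambda_j)}{6\tilde\Phi(\lambda_j)}\cdot\frac{f(L(r))}{F(L(r))}\le1,$$

and otherwise repeat. Summing over $j$ shows that one attempt outputs $r$ with probability $\mu(r)f(L(r))/(6\Omega)$. The output therefore has law $p$, and each attempt succeeds with probability at least $1/720$. □

Since $\Omega$ is known, the acceptance frequency also estimates $Z$.

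## 5 LOWER BOUNDS

We now turn to the links $x_+^\alpha$, which include regret matching. In this section time is measured on the word RAM, and $\tilde O$ also hides powers of $\log(nW)$.

The problem MaxConv UpperBound [12] has as input three integer arrays $a,b,c$, indexed by $0,\dots,n-1$, with entries in $[-W,W]$. It asks whether $a_i+b_j\le c_{i+j}$ whenever $i+j<n$. An algorithm for it with running time $t(n)$ gives one for $(\min,+)$-convolution with running time $\tilde O(n\,t(\sqrt n))$ [12, Theorem 7].

**Theorem 3.** *The following hold for either normal form, in two-player games with perfect information.*

*(a) For $f(x)=x_+$, computing the behavior strategy exactly at the player's first decision is #P-hard.*

*(b) Fix $\alpha>0$ and let $f(x)=x_+^\alpha$. Given an instance of MaxConv UpperBound and an integer $1\le m\le n$, one can construct in time $\tilde O(n^2/m)$ a tree with*

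$$N=\tilde O(n^2/m),\qquad H=\tilde O(m),$$

*integer scores of magnitude $\operatorname{poly}(nW)$, and a distinguished first action. This action has probability at least $9/10$ if the answer is yes, and at most $1/10$ otherwise.*

The proof is in the appendix. Part (a) shows that the exact formula of [11] has no polynomial time analogue for regret matching, unless every #P function is computable in polynomial time. Exact sampling is nevertheless possible, by Theorem 1(b).

In part (b), an estimate of the distinguished probability within $1/4$ decides the instance. So does one sample with total variation error $1/5$, with bounded error probability. Since $NH=\tilde O(n^2)$ for every $m$, a polynomial saving over $NH$ for any choice of $m$ gives a truly subquadratic algorithm for $(\min,+)$-convolution. Taking $m=n$, a nearly linear implementation would solve MaxConv UpperBound in time $\tilde O(n)$ and $(\min,+)$-convolution in time $\tilde O(n^{3/2})$.

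The reduction itself is unconditional. If randomized algorithms for $(\min,+)$-convolution need time $n^{2-o(1)}$, as was conjectured in [12], then the dependence on $NH$ in Theorem 1 is optimal up to subpolynomial factors. A lower bound of $n^{3/2+\Omega(1)}$ would already rule out nearly linear time.

## 6 CONCLUSION

Every monotone update on the normal form can be implemented on the game tree. At fixed accuracy, the overhead relative to Hedge is about the logarithm of the number of pure strategies. For sampling with log-convex links it is only polylogarithmic in the input.

Several questions remain. Our exact sampler for general links takes time $\tilde O(NH^2)$, and we do not know whether $\tilde O(NH)$ is possible. The cost of regret matching$^+$ grows with the round number, which may be avoidable. It would also be useful to learn on which games these normal form rules converge faster than CFR in practice.

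# A OMITTED PROOFS

## A.1 Proof of Lemma 1

Write (3) as a binary expression tree with $N$ leaves, one per variable. We contract it as in [2]. Each surviving node $u$ carries a pair of gates $(a_u,b_u)$ and passes $a_u\operatorname{val}(u)+b_u$ upward. Initially the pair is $(1,0)$, with separate constant gates for each node.

To *rake* a leaf $\ell$ with variable $x_\ell$, parent $u$ and sibling $w$, compute $c=a_\ell x_\ell+b_\ell$. Delete $\ell$ and $u$, and put $w$ in the place of $u$ with the new pair

$$\begin{cases}\big(a_ua_w,\ a_u(b_w+c)+b_u\big)&\text{if $u$ is a sum,}\\ \big((a_uc)a_w,\ (a_uc)b_w+b_u\big)&\text{if $u$ is a product.}\end{cases}$$

This preserves the value of the expression.

Number the leaves from left to right. In one phase, rake the odd-numbered leaves that are left children. In the next, rake the other odd-numbered leaves, which are still right children. Leaves raked in one phase are nonconsecutive and lie on the same side of their parents, so their triples $\{\ell,u,w\}$ are disjoint. Renumber and repeat. After $O(\log N)$ phases one leaf $\ell$ remains, and the output is $a_\ell x_\ell+b_\ell$. Delete the gates that compute zero or do not feed the output.

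Each rake adds $O(1)$ gates, each phase adds $O(1)$ depth, and no gate is used more than twice. Call the set of original nodes merged into a surviving node its *cluster*. Distinct surviving nodes have disjoint clusters, and their pairs are built from disjoint sets of gates. Every product above either multiplies expressions from different clusters or multiplies by a previously unused variable. The circuit is therefore disjoint.

A gate created for a cluster of $k$ nodes involves at most $k$ variables. It has at most $2^k$ monomials, each with weight in $[N^{-k},1]$, so its value of $h$ is at most $k(1+\log_2N)$. The clusters formed in one phase are disjoint. Each phase thus contributes $O(N\log N)$ to $\sum_vh(v)$. □

## A.2 Proof of Lemma 3

Let $v_1,\dots,v_M=o$ be the gates of the subcircuit of $o$, in processing order, and fix positive constants $c_v$. In the *$k$th hybrid computation*, the first $k$ gates hold their actual compressed lists. Every later gate $v$ performs its operation without compression and then multiplies all weights by $c_v$. Let $Y_k$ be the result of applying $[f]$ to the list at $o$. Then $Y_M=\hat Y$ and

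$$Y_0=\sum_T\Big(\prod_{v\in T}c_v\Big)\mu(m_T)f(L(m_T)),\tag{7}$$

where $T$ ranges over the parse trees of $o$ and $m_T$ is the monomial of $T$.

Condition on the first $k-1$ compressions. Let $v=v_k$, and let $Q$ be its list before compression. By disjointness, at most one input of any product depends on $v$. So the hybrid list at $o$ is an affine function of the list at $v$: it is the product of that list with a fixed list $A$, plus another fixed list. Taking all $c_v=1$, Lemma 2 shows that the hybrid list at $o$ is a martingale in $k$. This proves unbiasedness.

For general constants, the affine form gives

$$Y_{k-1}=c_vQ[g]+b,\qquad Y_k=\hat Q_v[g]+b,$$

where $b\ge0$ and $g(y)=\sum_mA(m)f(y+L(m))$. The function $g$ is a link. By Lemma 2,

$$Y_k=(1+\xi)Q[g]+b,\qquad \mathbb E\xi=0,\qquad|\xi|\le\delta_v.\tag{8}$$

In particular, every $Y_k$ is positive.

*(a)* Hoeffding's lemma gives $\mathbb Ee^{q\xi}\le e^{q^2\delta_v^2/2}$. For $|\xi|\le1/2$ we have $\xi-\xi^2\le\ln(1+\xi)\le\xi$. Hence, for $|q|\ge1$,

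$$\mathbb E(1+\xi)^q\le e^{|q|\delta_v^2+q^2\delta_v^2/2}\le e^{2q^2\delta_v^2}.$$

Choose $c_v=e^{2q\delta_v^2}$, and write $\|U\|_q=(\mathbb EU^q)^{1/q}$ under the current conditioning.

If $q\ge1$, then $\|1+\xi\|_q\le c_v$, and Minkowski's inequality applied to (8) gives $\|Y_k\|_q\le Y_{k-1}$. If $q\le-1$, then $\|1+\xi\|_q\ge c_v$, and the reverse Minkowski inequality gives $\|Y_k\|_q\ge Y_{k-1}$. In both cases the conditional mean of $Y_k^q$ is at most $Y_{k-1}^q$, so $\mathbb E\hat Y^q\le Y_0^q$.

By (7), $Y_0\le e^{2q/\kappa}Y$ in the first case and $Y_0\ge e^{2q/\kappa}Y$ in the second. Either way $Y_0^q\le e^{2q^2/\kappa}Y^q$, which proves (5).

*(b)* With $c_v=1+\delta_v$, (8) gives $Y_k\le Y_{k-1}$, so $\hat Y\le Y_0\le e^{1/4}Y$. With $c_v=1-\delta_v$, it gives $Y_k\ge Y_{k-1}$, so $\hat Y\ge Y_0\ge\frac34Y$. □

## A.3 Proof of Theorem 1

**The base circuit.** Take $D\ge2$ and $\kappa\ge1$, and use the accuracies (6). They are at most $1/2$ because $h(v)\le H$.

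By induction using Lemma 2, the list at $v$ has total weight $\sum_{m\in G_v}\mu(m)$ and minimum weight at least $\min_{m\in G_v}\mu(m)$. After compression it therefore has $O(1+\sqrt{\kappa HD\,h(v)})$ entries. The inputs of $v$ have no larger value of $h$, so the list at $v$ has $O(1+\kappa HD\,h(v))$ entries before compression. By Lemma 1, one run takes time $\tilde O(\kappa NH)$, including sorting.

**Lists for all sequences.** We extend the base circuit by reverse differentiation [5]. For each base gate $v$, let $O_v$ be the derivative of the output with respect to the value of $v$. It equals $1$ at the output. Elsewhere, the chain rule gives

$$O_v=\sum_{\text{sums $u$ with input }v}O_u\ +\sum_{\text{products }u=v\times w}O_u\times w^*.$$

Here $w^*$ is a new one-input sum gate that copies $w$. Its purpose is to compress the list of $w$ more coarsely. Using a fresh input $x_s$, add the output

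$$x_s\times O_{x_s}=\sum_{r\ni s}\prod_{s'\in r}x_{s'}.$$

Its list is $\hat Q_s$. Discard the new gates that feed none of these outputs. Each output is a subsum of $P$, so every new gate has $h\le H$.

The extended circuit is disjoint. Consider a product $O_u\times w^*$. Every base gate in the subcircuit of $O_u$ lies in the subcircuit of an input $w'$ of some base product whose other input has $u$ in its subcircuit. By disjointness of the base circuit, the subcircuit of $w'$ avoids that of $u$, and hence that of $w$. The gate $w^*$ is used nowhere else.

A parse tree of the output for $s$ follows one path from $x_s$ to the base output. It contains at most $6D$ new gates. Its base gates form parse trees of the side inputs $w_1,\dots,w_k$ of the products on that path. Since $h$ adds at products and does not decrease at sums, $\sum_jh(w_j)\le H$. Give every new gate the accuracy $(12\kappa D)^{-1/2}$. Then, by (4), each such parse tree satisfies

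$$\sum_{v\in T}\delta_v^2\le\frac{6D}{12\kappa D}+\frac{D\sum_jh(w_j)}{2\kappa HD}\le\frac1\kappa.$$

A copy $w^*$ keeps $O(1+h(w)\sqrt{\kappa D})$ entries, and every other new gate keeps $O(H\sqrt{\kappa D})$ entries. A product $O_u\times w^*$ thus forms $O(\kappa HD(1+h(w)))$ pairs. Each base gate is copied at most twice. By Lemma 1, the extended circuit also runs in time $\tilde O(\kappa NH)$.

**Part (a).** For a sequence $s$ and a score $t$ attained by a plan containing $s$, let $Z_t(s)$ be the total weight $\mu$ of the plans that contain $s$ and have score at least $t$. These numbers lie between $\min\mu$ and $2^H\min\mu$. For each $s$, group the scores $t$ by the value of $\lfloor(2/\varepsilon)\ln Z_t(s)\rfloor$, and mark the smallest and largest score in each group. There are at most $M=O(NH/\varepsilon)$ marked pairs $(s,t)$. They are used only in the analysis.

Take $\kappa=32\varepsilon^{-2}\ln(2M/\gamma)$. Apply Markov's inequality to (5), with the link $\mathbf 1[x\ge t]$ and $q=\pm\kappa\varepsilon/8$. The estimate of $Z_t(s)$ is off by more than a factor $e^{\varepsilon/2}$ with probability at most

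$$2e^{-\kappa\varepsilon^2/32}=\gamma/M.$$

So, with probability at least $1-\gamma$, all marked estimates are within a factor $e^{\varepsilon/2}$.

Both $Z_t(s)$ and its estimate are monotone in $t$, and the true values in one group differ by a factor of at most $e^{\varepsilon/2}$. Every $Z_t(s)$ is therefore estimated within a factor $e^\varepsilon$. The list $\hat Q_s$ holds only plans that contain $s$. On their scores, every link is a nonnegative combination of these threshold functions. This proves (a).

**Part (b).** Use only the base circuit. Write $\hat Q$ for the output list of a run and $\hat Z=\hat Q[f]$. Make one preliminary run and set $C=4\hat Z$.

A *trial* makes a fresh run and succeeds with probability $\min\{1,\hat Z/C\}$. On success, it returns $r$ with probability $\hat Q(r)f(L(r))/\hat Z$. We repeat trials until one succeeds.

First let $\varepsilon>0$ and $\kappa=20\ln(3/\varepsilon)$. Put $\tau=e^{-\kappa/20}\le1/3$ and $q=\kappa/6$. Then $2^{-q}e^{2q^2/\kappa}\le\tau$, so (5) with exponents $-q$ and $q$ gives

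$$\Pr[\hat Z<Z/2]\le\tau,\qquad \mathbb E\big[\hat Z\,\mathbf 1[\hat Z>2Z]\big]\le2\tau Z.\tag{9}$$

Given $C$, let $\nu(r)$ be the probability that a trial returns $r$. By unbiasedness,

$$C\nu(r)=\mathbb E\big[\hat Q(r)f(L(r))\min\{1,C/\hat Z\}\big]\le\mu(r)f(L(r)).\tag{10}$$

If $C\ge2Z$, then (9) also gives

$$Z-C\sum_r\nu(r)=\mathbb E(\hat Z-C)_+\le2\tau Z.\tag{11}$$

In that case the measure $C\nu/Z$ has mass at least $1-2\tau$, and it lies below both $p$ and the law of the output. These two laws are therefore within total variation distance $2\tau$. Since $\Pr[C<2Z]\le\tau$, the total error is at most $3\tau=\varepsilon$.

For every value of $C$, a trial succeeds with probability at least $\frac12\min\{1,Z/(2C)\}$. As $\mathbb EC=4Z$, the expected number of trials is at most $2(1+2\mathbb EC/Z)=18$.

For an exact sample, take $\kappa=8HD$. Since $h(v)$ is zero or at least one,

$$\delta_v=\frac{\sqrt{h(v)}}{4HD}\le\frac{h(v)}{4HD}.$$

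By (4) and Lemma 3(b), (9) now holds with $\tau=0$, and the same argument gives zero error. Using the smaller of the two values of $\kappa$ proves (b). □

## A.4 Proof of Corollary 1

Let $Z_j=\sum_r\mu(r)f_j(L_j(r))$. Discard the indices with $Z_j=0$, which can be recognized from the maximum score. Choose $\kappa$ as in A.3 so that (9) holds with $\tau\le\varepsilon/(5k)$, and compute a value $C_j$ for each $j$ by a preliminary run.

An attempt chooses $j$ with probability proportional to $C_j$ and performs one trial for $(L_j,f_j)$. If the trial returns $r$, the attempt keeps it with probability

$$c(r)\,\frac{\max_if_i(L_i(r))}{\sum_if_i(L_i(r))}\ge\frac1{2k}.$$

With probability at least $1-k\tau$, every $C_j$ is at least $2Z_j$. On this event, multiply the probability that an attempt outputs $r$ by $\sum_jC_j$. By (10), the result is at most $w(r)$. By (11), the total shortfall is at most $2\tau\sum_jZ_j\le4k\tau\sum_rw(r)$. As in A.3, the total variation error is at most $5k\tau\le\varepsilon$.

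For any values $C_j$, an attempt succeeds with probability at least $\frac1{4k}\min\{1,\min_jZ_j/(2C_j)\}$. By (9),

$$\mathbb E\max_j(C_j/Z_j)\le8+8k\tau=O(1).$$

So $O(k)$ attempts suffice in expectation. Each costs $\tilde O(\kappa NH)+O(kN)$. □

## A.5 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $\phi=\ln f$ and $k=\lceil H\rceil$. For $j=1,\dots,k$, put $y_j=\phi(x_{\max})-j$, and let $t_j$ be the least point of $X$ with $\phi(t_j)\ge y_j$. Let $\ell_j$ be the line through $(t_j,\phi(t_j))$ with slope $\phi(t_j)-\phi(t_j-1)$, or with slope zero if $t_j=x_{\min}$. The slope is nonnegative, and $\ell_j\le\phi$ on $X$. By convexity,

$$X_j=\{x\in X:\phi(x)-\ell_j(x)\le1\}$$

is an interval containing $t_j$. All these points and intervals can be found by binary search.

The intervals cover $X\cap[t_k,x_{\max}]$. Indeed, each point $x$ of this set satisfies $y_j\le\phi(x)\le y_j+1$ for some $j$. Then $x\ge t_j$, so $\ell_j(x)\ge y_j\ge\phi(x)-1$.

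Choose an inclusion-minimal subcover $J$ and order it from left to right. Split it into two classes by taking alternate intervals. By minimality, the intervals within a class are disjoint.

Let $X_i$ precede $X_j$ in the same class. The affine function $\ell_j-\ell_i$ is below $-1$ at $t_i$ and above $1$ at $t_j$. So it is below $-1$ to the left of $t_i$ and above $1$ to the right of $t_j$. Now fix $x\in X$. Within one class, and on either side of $x$, the values $\ell_j(x)$ are at most $\phi(x)$ and drop by more than one at each step as $t_j$ moves away from $x$. Summing four geometric series gives

$$\sum_{j\in J}e^{\ell_j(x)}\le\frac{4f(x)}{1-1/e}.$$

Set $F=e^{y_k}+e\sum_{j\in J}e^{\ell_j}$. The constant term dominates $f$ below $t_k$, and the remaining terms dominate it on the rest of $X$. The constant term contributes at most $f(x_{\max})e^{-H}2^H\min\mu\le Z$ to $\sum_r\mu(r)F(L(r))$. The other terms contribute at most $4eZ/(1-1/e)<18Z$. □

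**Proof of Lemma 5.** The function $\Phi$ is nonincreasing. Plan scores differ by at most $B$, so $\Phi(0)\le e\,\Phi(1/B)$. Plans that are not optimal have score at most $x_{\max}-1$. They contribute at most $e^{-H}2^H\min\mu\le\min\mu$ to $\Phi(H)$, so $\Phi(H)\le2\Phi(\lambda)$ for $\lambda\ge H$. It therefore suffices to clip $\lambda$ to $[1/B,H]$ and approximate $\Phi$ there with relative error $1/2$.

For a base gate $v$, let $M_v$ be the largest score of its monomials, and put

$$\Phi_v(\lambda)=\sum_{m\in G_v}\mu(m)e^{-\lambda y_m},\qquad y_m=M_v-L(m)\ge0.$$

At an input, $\Phi_v$ is constant. At a product, it is the product of the input functions. At a sum, it is $\sum_ue^{-\lambda(M_v-M_u)}\Phi_u(\lambda)$ over the inputs $u$. So relative errors at most $\rho\le1$ at the inputs give relative error at most $3\rho$ at $v$.

Fix an integer $d\ge6$ and let $k_v=h(v)+d$. Cover $[1/B,H]$ by $O(k_v\log(BH))$ subintervals $[\lambda_0,\lambda_1]$ with $\lambda_1\le(1+1/k_v)\lambda_0$. Consider one of them.

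Since some monomial has $y_m=0$, we have $\Phi_v\ge\min_{m\in G_v}\mu(m)$. The terms with $\lambda_0y_m>k_v$ therefore total at most $e^{-d}\Phi_v(\lambda_1)$ throughout the interval. The other terms satisfy $(\lambda_1-\lambda_0)y_m\le1$. It follows that

$$\Phi_v(\lambda_0)\le(e+e^{-d})\Phi_v(\lambda_1)\le3\Phi_v(\lambda_1).$$

Expand the latter terms in Taylor series at $\lambda_0$, and use $1/d!\le e^{-d}$. This shows that some polynomial of degree below $d$ is within $2e^{-d}\Phi_v(\lambda_0)$ of $\Phi_v$ on the interval.

The algorithm evaluates the recursion for $\Phi_v$ at the $d$ Chebyshev nodes of the interval, using the stored approximations of the inputs. It then stores the interpolating polynomial. The Lebesgue constant of these nodes is at most $1+\frac2\pi\ln d\le d$ [23]. The error at any $\lambda$ in the interval is thus at most

$$\big(2(1+d)e^{-d}+3d\rho\big)\Phi_v(\lambda_0)\le\big(12de^{-d}+9d\rho\big)\Phi_v(\lambda).$$

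By induction, the relative error at depth $j$ is at most $(21d)^je^{-d}$. A suitable $d=O(D^2)$ keeps this below $1/2$ for all $j\le D$. The preprocessing time is $\sum_vk_v\operatorname{polylog}(NB)$, which is $N\operatorname{polylog}(NB)$ by Lemma 1. A query locates one interval and evaluates one polynomial. □

## A.6 Proof of Theorem 3

We describe trees of sequences with scores, and unspecified scores are zero. Any such tree comes from a game with perfect information. After each sequence $s$, let the opponent either end the game or move to a decision node in $\mathcal C(s)$. Against a fully mixed opponent, the payoff for ending the game sets $\Lambda(s)$ freely.

The scores below also occur as regrets. Add a first action of score zero with no later decisions; it receives weight $f(0)=0$. If the player opens with this action, the regret of each plan $r$ after one round is $L(r)$.

**Part (a).** Given positive integers $w_1,\dots,w_n$ and $t$, counting the $x\in\{0,1\}^n$ with $w\cdot x\ge t$ is #P-hard. It is the knapsack counting problem with the variables complemented (see [16]).

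Let the first decision offer *out*, with score $1$, and *in*, with score $-\theta$. After *in*, the opponent selects $j\le n$, and the player chooses between scores $w_j$ and $0$. Then

$$\sigma(\mathit{out})=\frac1{1+\rho\,V(\theta)},\qquad V(\theta)=\sum_{x\in\{0,1\}^n}(w\cdot x-\theta)_+,$$

where $\rho=1$ in the reduced form and $\rho=2^{-n}$ in the full form. Two exact evaluations give $V(t-1)-V(t)$, which is the required count.

**Part (b).** *Splitting the instance.* Assume $W\ge1$. Extend $a$ and $b$ by zeros, and extend $c$ by the value $2W$. This creates no violated inequality. Multiply all entries by $\lceil10^{1/\alpha}\rceil$, and let $W'$ bound their absolute values. Put $K=2m$ and $U=3W'$.

For each pair $(i_0,j_0)$ of multiples of $m$ in $[0,n)$, form a triple of arrays

$$a'_i=a_{i_0+i},\qquad b'_j=b_{j_0+j},\qquad c'_k=-c_{i_0+j_0+K-k}\qquad(0\le i,j,k\le K).$$

The answer is no exactly when some triple has $a'_i+b'_j+c'_k>0$ with $i+j+k=K$. In that case $f(a'_i+b'_j+c'_k)\ge10$. Add one *reference triple*, with $a'_K=1$ and all other entries zero.

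*Ladders.* Let $M=2^g$, with $g$ chosen below. Given scores $z_0,\dots,z_K$, we build a subtree with $O(gK)$ sequences, which we call a ladder. Its plans fall into classes $0,\dots,K$ and possibly a bad class. The plans in class $i$ have score $z_i$ and total weight $\rho M^i$, where $\rho$ depends only on $g$ and $K$. Bad plans have score $-U(K+1)$.

For the reduced form, use decision nodes $0,\dots,K$. Node $i$ offers *stop*, with score $z_i$, and, if $i<K$, also *go*. After *go*, the opponent moves either to node $i+1$ or to one of $g$ new binary decisions with zero scores. Exactly $M^i$ plans stop at node $i$.

For the full form, use a chain of binary *stop/go* nodes $0,\dots,gK$. Stopping at node $g(K-i)$ has score $z_i$ and weight $2^{-gK-1}M^i$. Every other exit is bad.

*The tree.* The first decision has one action per triple, each with score $UK$. The distinguished action is that of the reference triple. After any of these actions, the opponent chooses one of three ladders, with scores $a'_i-Ui$, $b'_j-Uj$ and $c'_k-Uk$ respectively.

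A plan that is bad in some ladder has nonpositive score. The other plans under a given first action fall into classes $(i,j,k)$. Such a class has total weight $\rho'M^{i+j+k}$, where $\rho'$ is the same for all first actions, and it has score

$$a'_i+b'_j+c'_k+U(K-i-j-k).$$

Measure contributions to $Z$ in units of $\rho'M^K$.

- Classes with $i+j+k>K$ have nonpositive score and contribute nothing.
- Among classes with $i+j+k=K$, the reference triple contributes exactly $1$. Each violated inequality contributes at least $10$, and the other classes contribute nothing.
- All classes with $i+j+k<K$ together contribute at most $(n^2+1)(K+1)^3(U(K+1))^\alpha/M$. A suitable $g=O(\log(nW))$ makes this at most $1/10$.

If the answer is yes, the distinguished action has probability at least $1/1.1>9/10$. Otherwise its probability is at most $1.1/11.1<1/10$. Finally, $N=O(gn^2/m)$ and $H=O(gm+\log n)$ in both normal forms. □

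## A.7 Finite precision

To compare Theorems 1 and 3 in one model, we check that Theorem 1(a), with constant $\gamma$, also holds on the word RAM. Assume that the scores are integers with polylogarithmically many bits. Assume also that $f$ can be evaluated to inverse polynomial relative error in polylogarithmic time, as $x_+^\alpha$ can.

Scores are only added and compared, so they remain exact. Store weights in floating point with $O(\log(N/\varepsilon))$ bits. They are positive and are never subtracted. Hence the products and block sums at a gate have relative error at most $\zeta$, for any desired $\zeta=(\varepsilon/N)^{O(1)}$.

The step at a gate $v$ can then be viewed as multiplying the weights by factors $1\pm O(\zeta)$, fixed before its random choices, and then selecting from each block without bias. The bounds of Lemma 2 hold for this selection with $2\delta_v$ in place of $\delta_v$, which we offset by multiplying $\kappa$ by four. In the proof of Lemma 3, absorb the factors $1\pm O(\zeta)$ into $c_v$. This changes the estimates by a factor $(1\pm O(\zeta))^{O(N)}$. Making each random choice with total variation error $\zeta$ adds $\zeta\operatorname{poly}(N/\varepsilon)$ to the failure probability. Both effects are negligible for small enough $\zeta$.

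The sampling results, Theorem 1(b), Corollary 1 and Theorem 2, are stated in the arithmetic model of Section 2.3.
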